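# Generalization of Collaborative Metric Learning: A Short Proof without Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Xu, Yang, Cao and Huang bounded the generalization error of Collaborative Metric Learning (CML) and found that negative sampling adds a per-user total variation term. Their proof uses a special Rademacher complexity, an inductive symmetrization, the contraction lemma and two applications of McDiarmid's inequality. We obtain the bound from one deterministic Cauchy–Schwarz estimate. If the positive and unobserved items partition the catalogue, no concentration inequality is needed and the bound holds for every sample. If the items are drawn independently, a variance computation and one application of McDiarmid's inequality finish the proof. The original argument uses two conditions that its statement omits: equal item norms and a bound on the loss. We prove the theorem under weaker forms of both, and show by counterexamples that neither can be dropped. We also give a corrected bound that needs neither.

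## 1 Introduction

Collaborative Metric Learning (CML) [1] places users and items in one Euclidean space and recommends the items nearest to each user. Its objective compares every positive item of a user with every unobserved one. Since these pairs are numerous, training usually relies on *negative sampling*, which keeps only a few of them.

Bao et al. [2] quantified the cost of this shortcut. Their main theorem [2, Thm. 4] bounds the expected risk by the sampled training risk, two statistical terms, and a total variation (TV) term that measures the bias of the sampler. Without sampling it reduces to [2, Thm. 3]. Most of the proof deals with the dependence between pairs that share an item, which raises a question:

<p align="center"><b><i>Does the CML bound need any symmetrization of pairs?</i></b></p>

It does not. The empirical risk of a user is a bilinear form in two item histograms. Up to an additive constant, each row and column of its matrix has small Euclidean norm. Cauchy–Schwarz therefore bounds the generalization gap by the Euclidean errors of the histograms. These errors do not involve the model, so uniformity over models is automatic.

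Our contributions are the following:

- We prove the bounds of [2] without Rademacher variables, symmetrization, contraction or covering numbers. McDiarmid's inequality is the only non-elementary result used.
- The bounds are two-sided, have explicit constants, and cover both readings of the data model in [2]. Under one reading they are deterministic.
- We show that the printed theorem is false if it is read for all embeddings in the ball. We prove it under the conditions that its original proof uses, and give a corrected form for the whole ball.

Sec. 2 reviews earlier work and Sec. 3 fixes the setting. Sec. 4 presents the bounds and Sec. 5 concludes. The theorems are proved in Appendices A and B. Appendix C contains the counterexamples, which the main proof does not use.

## 2 Prior Art

### 2.1 Generalization Analysis for Pairwise Ranking

**Symmetrization-based analysis.** The closest work is [2]. Its complexity measure attaches one random sign to each positive and each negative item, as in work on the AUC [3], [4]. Dhanjal et al. [5] apply Rademacher theory to AUC-based matrix factorization. Maurer and Pontil [6] symmetrize general weakly interacting statistics, including two-sample ranking losses, by an induction and Slepian's inequality.

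**Reduction-based analysis.** Another route first splits the pairs into independent families, by Hoeffding's representation of U-statistics [7] or by fractional covers [8], [9]. For Lipschitz losses it still continues with symmetrization, contraction and a Rademacher estimate. A later variant of CML was analyzed through covering numbers [10], which gives a bound of a different form. Our proof needs none of these steps.

### 2.2 Estimation of Discrete Distributions

The tools we use are standard. A histogram of $n$ independent draws has mean squared Euclidean error at most $1/n$, whatever the size of the domain [11], [12]. Controlling a function class by a Hilbert-space distance between distributions is the idea behind the maximum mean discrepancy [13]. Bounded differences of order $1/n^+$ and $1/n^-$ were used for the AUC in [14]. Our TV step is that of [2], with the loss centered first. What we add is the observation that these tools suffice for CML.

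## 3 Preliminary

### 3.1 Task Definition

There are $M$ users $u_1,\dots,u_M$ and a catalogue $\mathcal V=\{1,\dots,N\}$. For user $u_i$, the sample $\mathcal S$ contains positive items $v_{ij}^+$ ($j\le n_i^+$) and negative items $v_{ik}^-$ ($k\le n_i^-$). The sizes $n_i^\pm\ge1$ are fixed, and $n_i^++n_i^-=N$.

In [2, Sec. 3] the negatives are the complement of the positives, whereas [2, App. B] treats the items as independent. We cover both readings.

- **(P) Partition model.** For each user, the positives and negatives partition $\mathcal V$. The law of $\mathcal S$ is otherwise arbitrary.
- **(I) Independent model.** All $v_{ij}^+$ and $v_{ik}^-$ are independent elements of $\mathcal V$. They need not be identically distributed.

Let $\hat p_i,\hat q_i\in\mathbb R^N$ be the averages of the one-hot vectors of the positives and of the negatives of $u_i$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-one vector.

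### 3.2 The CML Model

A model $f$ consists of embeddings $e_{u_i},e_a\in\mathbb R^d$ of the users and items, all of squared norm at most $R$. The item embeddings are the rows of $W\in\mathbb R^{N\times d}$. Put
$$s_i(a)=\|e_{u_i}-e_a\|^2\in[0,4R].$$
Fix a margin $\lambda>0$ and a loss $\ell\ge0$ that is $\phi$-Lipschitz on $J=[\lambda-4R,\lambda+4R]$. Its oscillation is $\omega=\max_J\ell-\min_J\ell\le8\phi R$. The loss matrix of $u_i$ is
$$A^{(i)}(a,b)=\ell\big(\lambda+s_i(a)-s_i(b)\big).$$
The empirical risk is
$$\hat{\mathcal R}_{\mathcal S}(f)=\frac1M\sum_i\frac1{n_i^+n_i^-}\sum_{j,k}A^{(i)}(v_{ij}^+,v_{ik}^-)=\frac1M\sum_i\hat p_i^\top A^{(i)}\hat q_i .\tag{1}$$
The expected risk is $\mathcal R(f)=\mathbb E_{\mathcal S}\hat{\mathcal R}_{\mathcal S}(f)$, with $f$ held fixed.

### 3.3 Learning with Negative Sampling

A sampler replaces the uniform weights $\hat{\mathbb P}^{(i)}_{jk}=1/(n_i^+n_i^-)$ by a probability distribution $\tilde{\mathbb P}^{(i)}$ on the pairs $(j,k)$:
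$$\tilde{\mathcal R}_{\mathcal S}(f)=\frac1M\sum_i\sum_{j,k}\tilde{\mathbb P}^{(i)}_{jk}\,A^{(i)}(v_{ij}^+,v_{ik}^-).$$
The sampler may depend on both $\mathcal S$ and $f$. Its per-user TV distance is $D_i=\frac12\|\hat{\mathbb P}^{(i)}-\tilde{\mathbb P}^{(i)}\|_1$.

## 4 Generalization Bounds for the CML Framework

We first state the target bound, then prove the one estimate on which it rests. The sampling-free and sampling-based bounds follow in turn. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$.

### 4.1 Basic Assumptions and the Target Bound

Let $\xi_1\ge\dots\ge\xi_d$ be the singular values of $W$.

**Assumption 1 (Basic Assumptions).** For universal constants $\kappa,\gamma,\tau$:

- (a) $\xi_1\le\kappa\,\xi_d$;
- (b) $\sqrt N\le\gamma d$ and $d\le N$;
- (c) $\|e_a\|^2\le\tau$ for every item $a$.

Parts (a) and (b) come from [2, Assumption 1], and (c) is the normalization in [2, Remark 1].

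**Definition 1 (Essential Sample Size [2]).** Put
$$\rho_i=\sqrt{1/n_i^++1/n_i^-},\qquad \tilde N=\Big(\sum_i\rho_i\Big)^{-2}.$$

The main theorem of [2] asserts that, with probability at least $1-\delta$, all models satisfying Assumption 1 obey
$$\mathcal R(f)\lesssim\tilde{\mathcal R}_{\mathcal S}(f)+\frac{\phi\max(\lambda,\sqrt{Rd})}{M\sqrt{\tilde N}}+\frac{\lambda+4R}{M}\sum_iD_i+\frac{\phi R}{M\sqrt{\tilde N}}\sqrt{\frac{\log(2/\delta)}2}.\tag{2}$$
This is the inequality reached at the end of [2, App. B.4]. The displayed statement of [2, Thm. 4] has $\hat{\mathcal R}_{\mathcal S}$ in place of $\tilde{\mathcal R}_{\mathcal S}$. We treat both forms.

**Remark 1.** The proof in [2] uses two further conditions.

- (a) App. B.2 replaces $s_i(a)-s_i(b)$ by $2e_{u_i}^\top(e_b-e_a)$. This requires equal item norms.
- (b) App. B.4 bounds the loss by $\lambda+4R$. This holds for the hinge loss, but not for every Lipschitz loss.

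### 4.2 An Elementary Complexity Measure

**Definition 2 (Spread).** For $x\in\mathbb R^N$, let $\sigma(x)=\min_{c\in\mathbb R}\|x-c\mathbf 1\|$. Writing $r=(\|e_a\|^2)_{a\in\mathcal V}$, put
$$B(f)=\max_i\sigma(s_i),\qquad \nu(f)=\sigma(r).$$

Thus $\nu(f)=0$ exactly when the item norms are equal. The function $\sigma$ is a seminorm that vanishes on constants, and $s_i=\|e_{u_i}\|^2\mathbf 1+r-2We_{u_i}$. Hence $B(f)\le\nu(f)+2\sqrt R\,\xi_1$. Under Assumption 1,
$$\xi_1^2\le\kappa^2\xi_d^2\le\kappa^2\|W\|_F^2/d\le\kappa^2\tau N/d\le\kappa^2\gamma^2\tau d,$$
and therefore
$$B(f)\le\nu(f)+2\kappa\gamma\sqrt{\tau Rd}.\tag{3}$$

The next estimate replaces the whole Rademacher analysis.

**Proposition 1 (Bilinear Comparison).** *For every model $f$, every user $u_i$ and all probability vectors $p,q,p',q'\in\mathbb R^N$,*
$$\big|p^\top A^{(i)}q-p'^\top A^{(i)}q'\big|\le\phi B(f)\big(\|p-p'\|+\|q-q'\|\big).$$

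**Proof.** Let $c\in[0,4R]$ be the mean of the entries of $s_i$, so that $\|s_i-c\mathbf 1\|\le B(f)$. Every row or column $g$ of $A^{(i)}$ has the form $g(a)=h(s_i(a))$, where $h$ is $\phi$-Lipschitz on $[0,4R]$. Hence $\|g-h(c)\mathbf 1\|\le\phi B(f)$. If the entries of $x$ sum to zero, Cauchy–Schwarz gives
$$|x^\top g|=|x^\top(g-h(c)\mathbf 1)|\le\phi B(f)\|x\|.$$
The same bound holds for convex combinations of rows or of columns. Apply it to the two terms of
$$p^\top A^{(i)}q-p'^\top A^{(i)}q'=(p-p')^\top\big(A^{(i)}q\big)+\big(p'^\top A^{(i)}\big)(q-q').\qquad\square$$

### 4.3 Generalization Bound of Sampling-Free CML

For $B\ge0$ and $\delta\in(0,1)$, put
$$\varepsilon(B,\delta)=\frac{2\phi B}{M\sqrt{\tilde N}}+\frac{4\phi R}{M}\sqrt{\frac{\log(1/\delta)}2\sum_i\rho_i^2}.\tag{4}$$

**Theorem 1 (Sampling-Free Bound).** *Under (P) or (I), with probability at least $1-\delta$, all models with $B(f)\le B$ satisfy*
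$$|\mathcal R(f)-\hat{\mathcal R}_{\mathcal S}(f)|\le\varepsilon(B,\delta).$$
*Under (P), this holds for every sample, and the second term of (4) can be deleted.*

The proof applies Prop. 1 to the histograms and to a deterministic reference pair. It is given in Appendix B.1.

### 4.4 Generalization Bound of Sampling-based CML

**Theorem 2 (Sampling-based Bound).** *On the event of Thm. 1, all models with $B(f)\le B$ and all samplers satisfy*
$$|\mathcal R(f)-\tilde{\mathcal R}_{\mathcal S}(f)|\le\varepsilon(B,\delta)+\frac\omega M\sum_iD_i .$$

The proof is in Appendix B.2. The result of [2] now follows by substitution.

**Corollary 1 (The Bound of Bao et al.).** *Fix $\nu_0\ge0$. Under (P) or (I), with probability at least $1-\delta$, all samplers and all models satisfying Assumption 1 and $\nu(f)\le\nu_0$ obey*
$$\mathcal R(f)\le\tilde{\mathcal R}_{\mathcal S}(f)+\frac{2\phi\big(2\kappa\gamma\sqrt{\tau Rd}+\nu_0\big)}{M\sqrt{\tilde N}}+\frac\omega M\sum_iD_i+\frac{4\phi R}{M\sqrt{\tilde N}}\sqrt{\frac{\log(1/\delta)}2}.\tag{5}$$
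*In particular, (2) holds whenever*
$$\textbf{(C1)}\ \ \nu_0\lesssim\max(\lambda,\sqrt{Rd}),\qquad\qquad\textbf{(C2)}\ \ \omega\lesssim\lambda+4R .$$
*With $\hat{\mathcal R}_{\mathcal S}$ in place of $\tilde{\mathcal R}_{\mathcal S}$, (2) holds under (C1) alone, even without its TV term.*

**Proof.** In Thm. 2, take $B=\nu_0+2\kappa\gamma\sqrt{\tau Rd}$, as (3) allows, and use $(\sum_i\rho_i^2)^{1/2}\le\sum_i\rho_i=\tilde N^{-1/2}$. This gives (5). Comparing terms gives (2). For the last claim, apply (5) with $\tilde{\mathbb P}^{(i)}=\hat{\mathbb P}^{(i)}$. $\square$

**Remark 2.** The conditions in Remark 1 give $\nu_0=0$ and $\omega\le\lambda+4R$, so (C1) and (C2) are weaker than what the original proof uses. The SFCML algorithm of [2] puts all embeddings on a sphere and takes $\ell(x)=x^2$. There $\nu_0=0$ and $\phi=2(\lambda+4R)$, so [2, Cor. 1] follows for that loss with no added condition. Finally, $\nu(f)\le R\sqrt N/2$ always holds, so (5) also covers the whole ball.

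### 4.5 Summary and Discussion

No proof of (2) can dispense with conditions of this kind.

**Proposition 2 (Neither Condition Can Be Dropped).** *Under each of (P) and (I), there are sequences of instances satisfying Assumption 1, with $d/N\to0$, in which (2) fails for every fixed implicit constant with probability tending to one. This can happen:*

- *(a) with the hinge loss and no sampling, so that (C2) holds;*
- *(b) with all embeddings on the unit sphere, so that (C1) holds.*

The proof is in Appendix C. In (a), the item norms memorize the training set, and the term involving $\nu_0$ in (5) has the right order. In (b), the sampler keeps only easy pairs, and the resulting bias grows with the scale of the loss.

The proof of Thm. 1 also explains why no concentration is needed under (P). By (6) below, the training risk is always within $\phi B(f)/(M\sqrt{\tilde N})$ of the risk on uniformly random pairs. For convex $\ell$, the latter is at least $\ell(\lambda)$ by Jensen's inequality. So under (P), a small complexity term means that the model fits the data only slightly better than a constant score.

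## 5 Conclusion

The CML risk is bilinear in two histograms, and it is Lipschitz in each of them uniformly over the admissible models. This fact yields the generalization bounds of Bao et al., with and without negative sampling. It also shows what must be added when item norms vary or the loss is large.

## Appendix A: Preliminary for Generalization Analysis

**Lemma 1 (McDiarmid's Inequality [15]).** *Let $\Phi$ be a real function of finitely many independent random variables. Suppose that changing the $t$-th variable alone changes $\Phi$ by at most $c_t$. Then, with probability at least $1-\delta$,*
$$\Phi\le\mathbb E\Phi+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_tc_t^2}.$$

The sample takes finitely many values, so no measurability issue arises below.

## Appendix B: Proofs of the Generalization Bounds

### B.1 Sampling-Free CML

**Restatement of Theorem 1.** *Let $\Phi(\mathcal S)=\sup_{B(f)\le B}|\mathcal R(f)-\hat{\mathcal R}_{\mathcal S}(f)|$. Under (P), $\Phi\le2\phi B/(M\sqrt{\tilde N})$ always. Under (I), $\Phi\le\varepsilon(B,\delta)$ with probability at least $1-\delta$.*

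**Proof. Case 1: model (P).** Let $w=\mathbf 1/N$. Since $\hat p_i$ and $\hat q_i$ are uniform on $n_i^+$ and $n_i^-$ items,
$$\|\hat p_i-w\|+\|\hat q_i-w\|=\sqrt{\frac1{n_i^+}-\frac1N}+\sqrt{\frac1{n_i^-}-\frac1N}=\frac{n_i^-+n_i^+}{\sqrt{Nn_i^+n_i^-}}=\rho_i .$$
By (1) and Prop. 1, every sample and every model satisfy
$$\Big|\hat{\mathcal R}_{\mathcal S}(f)-\frac1M\sum_iw^\top A^{(i)}w\Big|\le\frac{\phi B(f)}{M\sqrt{\tilde N}}.\tag{6}$$
For fixed $f$, the subtracted term does not depend on $\mathcal S$. Taking expectations shows that (6) also holds with $\mathcal R(f)$ in place of $\hat{\mathcal R}_{\mathcal S}(f)$. The triangle inequality finishes this case.

**Case 2: model (I).**

*Step 1.* Let $p_i=\mathbb E\hat p_i$ and $q_i=\mathbb E\hat q_i$. By independence, $\mathcal R(f)=\frac1M\sum_ip_i^\top A^{(i)}q_i$. Prop. 1 then gives
$$\Phi\le\frac{\phi B}M\sum_i\big(\|\hat p_i-p_i\|+\|\hat q_i-q_i\|\big).$$
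The vector $\hat p_i$ is an average of $n_i^+$ independent unit vectors. Their variances add, so $\mathbb E\|\hat p_i-p_i\|^2\le1/n_i^+$. Likewise, $\mathbb E\|\hat q_i-q_i\|^2\le1/n_i^-$. Hence
$$\mathbb E\Phi\le\frac{\phi B}M\sum_i\Big(\frac1{\sqrt{n_i^+}}+\frac1{\sqrt{n_i^-}}\Big)\le\frac{2\phi B}{M\sqrt{\tilde N}}.$$

*Step 2.* Replacing one positive of $u_i$ changes $n_i^-$ of the losses in (1), each by at most $4\phi R$. It therefore changes $\Phi$ by at most $4\phi R/(Mn_i^+)$. For a negative, the bound is $4\phi R/(Mn_i^-)$. The squares of all these bounds sum to $(4\phi R/M)^2\sum_i\rho_i^2$. Lemma 1 and Step 1 give the claim. $\square$

### B.2 Sampling-based CML

**Restatement of Theorem 2.** *If $\Phi(\mathcal S)\le\varepsilon(B,\delta)$ and $B(f)\le B$, then every sampler satisfies $|\mathcal R(f)-\tilde{\mathcal R}_{\mathcal S}(f)|\le\varepsilon(B,\delta)+\frac\omega M\sum_iD_i$.*

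**Proof.** Let $m$ be the midpoint of the interval $\ell(J)$, so that every loss is within $\omega/2$ of $m$. Both weight systems sum to one. Thus
$$|\hat{\mathcal R}_{\mathcal S}(f)-\tilde{\mathcal R}_{\mathcal S}(f)|=\frac1M\Big|\sum_{i,j,k}\big(\hat{\mathbb P}^{(i)}_{jk}-\tilde{\mathbb P}^{(i)}_{jk}\big)\big(A^{(i)}(v_{ij}^+,v_{ik}^-)-m\big)\Big|\le\frac\omega M\sum_iD_i .$$
The triangle inequality completes the proof. $\square$

## Appendix C: Counterexamples

**Proof of Proposition 2.** For an integer $t\ge2$, take
$$M=R=1,\quad\lambda=\delta=\tfrac12,\quad N=2t^4,\quad d=t^2,\quad n_1^+=t^3 .$$
Then $n_1^-\ge t^4$ and $\rho_1\le\sqrt{2/t^3}$. The second and fourth terms on the right of (2) therefore sum to $O(\phi/\sqrt t)$.

Split $\mathcal V$ into halves $\mathcal V^+$ and $\mathcal V^-$. Under (P), let the positives be a uniformly random $t^3$-subset of $\mathcal V^+$. Under (I), draw the positives uniformly from $\mathcal V^+$ and the negatives uniformly from $\mathcal V^-$. In both models, no item is both positive and negative, and a randomly chosen positive is uniform on $\mathcal V^+$.

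Let $b_1,\dots,b_d$ be the standard basis. The *base embedding* assigns each $b_l$ to $t^2$ items of $\mathcal V^+$ and each $-b_l$ to $t^2$ items of $\mathcal V^-$. It satisfies $W^\top W=2t^2I$.

**(a)** Take $\ell(x)=\max(0,x)$ and $\tilde{\mathbb P}^{(1)}=\hat{\mathbb P}^{(1)}$. Given $\mathcal S$, put the user at the origin and multiply the base embedding of each item that occurs as a positive by $1/\sqrt2$. The matrix $W^\top W$ is diagonal with entries in $[t^2,2t^2]$. So Assumption 1 holds with $\kappa=\gamma=\sqrt2$ and $\tau=1$.

Training positives have $s_1=1/2$, and all other items have $s_1=1$. Hence $\hat{\mathcal R}_{\mathcal S}(f)=\tilde{\mathcal R}_{\mathcal S}(f)=0$, and the right side of (2) is $O(t^{-1/2})$.

A positive from a fresh sample avoids the training positives with probability at least $1-1/t$. It then has loss at least $1/2$ against every item. Thus $\mathcal R(f)\ge\frac12(1-1/t)\ge\frac14$, and (2) fails for every sample once $t$ is large.

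Here $\nu(f)\le\|r-\mathbf 1\|\le\nu_0:=t^{3/2}/2$, and $\nu_0\rho_1\le1/\sqrt2$. So the term involving $\nu_0$ in (5) matches the gap up to a constant factor.

**(b)** Keep the base embedding, put the user at $b_1$, and take $\ell(x)=t\max(0,x)$, so that $\phi=t$. Then $s_1$ equals $0$ on items embedded at $b_1$, equals $4$ on items embedded at $-b_1$, and equals $2$ elsewhere.

Some training negative is embedded at $-b_1$. This is certain under (P), and has probability at least $1-(1-t^{-2})^{t^4}\ge1-e^{-t^2}$ under (I). Let the sampler pair every positive with such a negative. Positives have $s_1\le2$, so $\tilde{\mathcal R}_{\mathcal S}(f)=0$. Since $D_1\le1$, the right side of (2) is $O(\sqrt t)$.

In a random pair from a fresh sample, the positive has $s_1=2$ and the negative has $s_1\le2$, except with probability at most $2t^{-2}$. Such a pair has loss at least $t/2$. Hence $\mathcal R(f)\ge\frac t2(1-2t^{-2})\ge t/4$, and (2) fails for large $t$. $\square$
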